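\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\title{Non parametric estimation of the structural expectation from noisy curves: sharp sampling conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dupuy, Loubes and Maza proved a functional central limit theorem for the inverse structural expectation of $m$ randomly warped increasing curves, observed without noise at $n=m^{1/2+\alpha}$ points. We determine when such a theorem holds under additive noise, in terms of the H\"older regularity $\beta$ of the target. For Lipschitz curves and Gaussian noise, it holds for every $\alpha>0$ if and only if $\beta\ge3$. For $1\le\beta<3$, the minimax uniform risk has order $m^{-1/2}+(n\log^2m)^{-\beta/3}$. For arbitrary warping processes and noise of unknown law, the theorem holds if and only if $\alpha\ge1/\beta$, and we find the minimax risk uniformly down to zero noise.
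\end{abstract}

\noindent\textbf{Subject Class. MSC}: 62G05, 62G20, 62C20.

\section{Statistical model for noisy phase variations}\label{s:model}

Curves recorded on different individuals often pass through the same stages at different times. Their pointwise average blurs these stages. For increasing curves it is better to average the times at which each level is reached, which leads to the structural expectation of Dupuy, Loubes and Maza \cite{DLM}. Their main theorem concerns $m$ curves observed exactly at $n=m^{1/2+\alpha}$ points, with $\alpha>0$. Under two Lipschitz-type conditions, it gives a Gaussian limit at rate $\sqrt m$ in the uniform norm. For noisy data they suggest smoothing each curve, and give no limit theorem.

Later theory for non parametric warping also treats noise by smoothing each curve first; see Chakraborty and Panaretos \cite{CP} and Carroll and M\"uller \cite{CM}. A Lipschitz curve can only be recovered at rate $n^{-1/3}$, so an analysis of such curves through their individual errors needs $n\gg m^{3/2}$. Minimax rates are known for random shifts \cite{BG}. The closest minimax result that we know is due to Bourarach, Heck and Patilea \cite{BHP}. They estimate a mean quantile function in $L^2$ from independent draws of each individual distribution, and find a logarithmic gain from pooling. Their estimator relies on unbiased combinations of order statistics, which are specific to that sampling scheme.

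We work in the regression model proposed in \cite[Section 3.2]{DLM}:
\begin{equation}\label{model}
Y_{ij}=f_i(j/n)+\varepsilon_{ij},\qquad f_i=f\circ h_i^{-1},\qquad i=1,\dots,m,\quad j=0,\dots,n.
\end{equation}
The $h_i$ are independent copies of a random increasing homeomorphism $H$ of $[0,1]$. The errors are i.i.d., centered and independent of the $h_i$. The function $f$ is continuous and strictly increasing. Its range is taken to be known, and is normalized to $[0,1]$. With $\phi=\E H$, the structural expectation is $f_{ES}=f\circ\phi^{-1}$. Write
\[
F=f_{ES}^{-1}=\E f_1^{-1},\qquad \overline F=\frac1m\sum_{i=1}^mf_i^{-1},\qquad L=\log m\quad(m\ge3).
\]
Thus $\overline F$ is the estimator one would use if the curves were fully known. The limit found in \cite{DLM} is the centered Gaussian process $G$ with covariance $\mathrm{cov}(H(f^{-1}(s)),H(f^{-1}(t)))$.

Let $\|\cdot\|$ be the uniform norm on $[0,1]$. We say that an estimator $\widetilde F$ \emph{satisfies the CLT} over a class $\mathcal P$ of models if the bounded Lipschitz distance, for this norm, between the laws of $\sqrt m(\widetilde F-F)$ and $G$ tends to zero uniformly over $\mathcal P$. The minimax risk is $\mathcal R(\mathcal P)=\inf_{\widetilde F}\sup_{\mathcal P}\E\|\widetilde F-F\|$. Our aim is to find the order of this risk and the exact condition on $n$ under which the CLT is attainable.

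Several of our tools are borrowed. Deconvolution kernels go back to \cite{SC}, and their use with an estimated error law is studied in \cite{N}. For small-noise deconvolution and bias correction see \cite{DM,JW}, and for debiasing after local averaging see \cite{MS}. Monotone regression is treated as a deconvolution problem in \cite{RW}. Haar expansions of nonlinear functionals appear in \cite{KP}. The lower bounds use the moment matching method of \cite{LNS,CL}. The main new device is an extrapolation in a complex variable which weights the scales of each curve.

Section~\ref{s:lip} treats Lipschitz curves in Gaussian noise. Section~\ref{s:gen} removes both restrictions. The proofs of the theorems are gathered in Appendix~\ref{s:proofs}.

\section{Study of a particular case: Lipschitz curves in Gaussian noise}\label{s:lip}

Fix $\beta>0$ and $M\ge2$, and put $\ell=\lceil\beta\rceil-1$. Positive constants $c,C$ depend only on $\beta$ and $M$ unless stated otherwise.

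\medskip\noindent\textbf{Assumptions}
\begin{enumerate}
\item $F$ has $\ell$ derivatives and $|F^{(\ell)}(x)-F^{(\ell)}(y)|\le M|x-y|^{\beta-\ell}$ on $[0,1]$.
\item Almost surely, $f_1$ is $M$-Lipschitz.
\item The errors are $\mathcal N(0,\tau^2)$, where $\tau\in[0,M]$ is unknown.
\end{enumerate}
Let $\cL(\beta,M)$ be the class of models satisfying these assumptions. Assumption 1 bears on the target alone. Assumption 2 holds for some $M$ if $f$ is Lipschitz and $H^{-1}$ is uniformly Lipschitz, the latter being the third assumption of \cite{DLM}.

\subsection{Estimator of the inverse structural expectation}

\paragraph{Smoothing.} Fix a real even Schwartz function $K_0$ whose Fourier transform is supported in $[-1/2,1/2]$, such that $K=K_0^2$ has integral one. For a bandwidth $\nu\le1$ and $y\in[0,1]$, let
\[
w_y(x)=\frac1\nu(P_yK)\Big(\frac{x-y}\nu\Big)=\int_{-1/\nu}^{1/\nu}v_y(\omega)e^{\I\omega x}\,d\omega .
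\]
Here $P_y$ is the polynomial of degree at most $\ell$ such that $\int_0^1w_yP=P(y)$ for all polynomials $P$ of degree at most $\ell$. It exists and has uniformly bounded coefficients, because the Gram matrix of the monomials for the weight $K$ on $[-y/\nu,(1-y)/\nu]$ dominates the one on $[0,1/2]$ or the one on $[-1/2,0]$. Set
\begin{equation}\label{S}
S\chi(y)=\int_{-1/\nu}^{1/\nu}v_y(\omega)\frac{e^{\I\omega}-\chi(\omega)}{\I\omega}\,d\omega,\qquad T\Gamma(y)=\int_0^1w_y(x)\Gamma(x)\,dx .
\end{equation}
If $\chi$ is the characteristic function of a distribution function $\Gamma$ on $[0,1]$, then $S\chi=T\Gamma$ by Fubini's theorem.

\paragraph{Weighting the scales.} Let $k=2^{l_0}\le n$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $k$, and attach any leftover indices to the block $\{n-k+1,\dots,n\}$. For a vector $x$, let $x^{[l]}(j)$ be its mean over the dyadic sub-block of length $k2^{-l}$ which contains $j$, within the block to which $j$ is attached. For $z\in\mathbb C$, put
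\[
A_zx(j)=x^{[0]}(j)+\sum_{l=1}^{l_0}z^l\big(x^{[l]}(j)-x^{[l-1]}(j)\big),\qquad V(z)=\frac1k\Big(1+\sum_{l=1}^{l_0}2^{l-1}z^{2l}\Big).
\]
Note that $A_1x=x$. With $\hat\tau^2=\min(M^2,m^{-1}\sum_iY_{i0}^2)$, define
\begin{align}
\hat\chi_z(\omega)&=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\exp\Big(\I\omega A_zY_i(j)+\tfrac12\omega^2\hat\tau^2V(z)\Big),\notag\\
\widehat F(y)&=\sum_{l=0}^D\frac1{l!}\,\partial_z^l\,S\hat\chi_z(y)\Big|_{z=0}.\label{est1}
\end{align}
For all our estimators, we finally take the real part and truncate it to $[0,1]$.

The idea behind \eqref{est1} is the following. At level $l$, the details of a Lipschitz curve scale like $2^{-l}$ and those of the noise like $2^{l/2}$. The signal is therefore stable for $|z|<2$, and the noise for $|z|<2^{-1/2}$. A Taylor polynomial of degree $D$ reaches $z=1$ with a bias factor of about $2^{-D}$, at the cost of a factor of about $2^{D/2}$ in standard deviation.

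\paragraph{Tuning.} Let $1\le\beta<3$. Since $2^{(\beta-1)/2}<2$, we can fix $\eta\in(0,1/3)$, $R\in(1,2)$ and $\rho\in(0,2^{-1/2})$ with $\rho^{-(\beta-1+\eta)}\le R^{1-3\eta}$. Let $\lambda=\delta L$, for a small constant $\delta=\delta(\beta,M)$ chosen in the proof, and take
\[
\nu=\max\{(n\lambda^2)^{-1/3},m^{-2/3}\},\qquad \frac{n\nu\lambda}2<k\le n\nu\lambda,\qquad D=\Big\lceil\frac{(\beta-1+\eta)\log(1/\nu)}{\log R}\Big\rceil .
\]
If $n\ge\sqrt m$, these choices are admissible once $m$ exceeds a constant. For smaller $m$, set $\widehat F=0$.

\begin{theorem}[Lipschitz curves]\label{t1}
Let $1\le\beta<3$, $n\ge\sqrt m$, $\cL=\cL(\beta,M)$ and
\[
r_1=(n\log^2m)^{-\beta/3}.
\]
\begin{enumerate}
\item[(i)] The estimator \eqref{est1} satisfies $\sup_{\cL}\E\|\widehat F-\overline F\|\le C(r_1+m^{-1/2-c})$.
\item[(ii)] $\mathcal R(\cL)\asymp m^{-1/2}+r_1$.
\item[(iii)] If $\sqrt m\,r_1\to0$, then $\widehat F$ satisfies the CLT over $\cL$. Otherwise no estimator does.
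\end{enumerate}
\end{theorem}

The lower bounds hold for any fixed known $\tau>0$, with constants depending on $\tau$. They use $f=\id$ and warps with slopes in $[1/2,2]$, so that all the assumptions of \cite{DLM} on $f$ and $H$ are met.

\subsection{A simultaneous confidence band}

The bands of \cite{DLM} are pointwise. The classical batching device gives a simultaneous one. Fix $\kappa\ge2$, and compute $\widehat F_1,\dots,\widehat F_\kappa$ on disjoint groups of $\lfloor m/\kappa\rfloor$ curves. Let $O$ be an orthogonal matrix whose first row has all entries equal to $\kappa^{-1/2}$, and put $Z_l=\kappa^{-1/2}\sum_aO_{la}\widehat F_a$.

\begin{corollary}\label{band}
In the setting of Theorem~\ref{t1}, suppose that $\sqrt m\,r_1\to0$. For any fixed model with $G\neq0$, the band $Z_1\pm\max_{l\ge2}\|Z_l\|$ contains the whole function $F$ with probability tending to $1-1/\kappa$.
\end{corollary}

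\begin{proof}
By the CLT and orthogonal invariance, $\sqrt m(Z_1-F,Z_2,\dots,Z_\kappa)$ converges to $\kappa$ independent copies of $G$. The norm of a nonzero centered Gaussian element of $C[0,1]$ has no atom. Hence the first copy has the largest norm with probability $1/\kappa$, and there are no ties.
\end{proof}

\section{Extension to general warpings and errors}\label{s:gen}

\subsection{Breaking the Lipschitz and Gaussian assumptions}

For $\sigma\in[0,M]$, let $\cG(\beta,M,\sigma)$ consist of all models \eqref{model} satisfying Assumption 1 and $\E\varepsilon_{11}^4\le\sigma^4$. Nothing else is required of $H$ or of the error law, and $\sigma$ may depend on $m$. Put
\begin{equation}\label{r2}
r_2=\frac1n+\Big(\frac\sigma n\Big)^{\frac\beta{\beta+1}}+\Big(\frac{\sigma^2}{n\log m}\Big)^{\frac\beta{\beta+2}},\qquad k=\lceil nr_2\rceil,\qquad \nu=4r_2^{1/\beta}.
\end{equation}
If $\nu>1$, set $\widehat F=0$. Otherwise let $N=\lfloor n/k\rfloor$, and let $\overline Y_{ib}$ be the mean of $Y_{ij}$ over $(b-1)k<j\le bk$. Let $\hat\psi(u)$ be the projection of $m^{-1}\sum_i(e^{\I uY_{i0}}-\I uY_{i0})$ onto the closed disc with center $1$ and radius $\sigma^2u^2/2$. Define
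\begin{equation}\label{est2}
\widehat F=S\hat\chi,\qquad \hat\chi(\omega)=\hat\psi(\omega/k)^{-k}\,\frac1{mN}\sum_{i=1}^m\sum_{b=1}^Ne^{\I\omega\overline Y_{ib}} .
\end{equation}

\begin{theorem}[General case]\label{t2}
Let $\beta>0$ and $\cG=\cG(\beta,M,\sigma)$.
\begin{enumerate}
\item[(i)] The estimator \eqref{est2} satisfies $\sup_{\cG}\E\|\widehat F-\overline F\|\le C(r_2+m^{-1/2-c})$.
\item[(ii)] If $n\ge(\log m)^{\beta+1}$, then $\mathcal R(\cG)\asymp m^{-1/2}+r_2$, uniformly in $\sigma\in[0,M]$.
\item[(iii)] If $\sqrt m\,r_2\to0$, then $\widehat F$ satisfies the CLT over $\cG$. Otherwise no estimator does.
\end{enumerate}
\end{theorem}

Corollary~\ref{band} carries over with the same proof. For $\sigma=0$ the condition in (iii) is $n/\sqrt m\to\infty$. In that case Assumption 1 is not needed for sufficiency: the estimator of \cite{DLM} is within $1/n$ of $\overline F$, and the classical Lemma~\ref{cont}(a) applies.

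\subsection{Sampling at $m^{1/2+\alpha}$ points}

\begin{corollary}\label{cor}
Let $n=\lceil m^{1/2+\alpha}\rceil$ with $\alpha>0$.
\begin{enumerate}
\item[(a)] For $\beta\ge1$, the CLT is attainable over $\cL(\beta,M)$ if and only if $\alpha\ge(3-\beta)/(2\beta)$. In particular, it is attainable for every $\alpha>0$ if and only if $\beta\ge3$.
\item[(b)] For $\beta>0$ and fixed $\sigma>0$, it is attainable over $\cG(\beta,M,\sigma)$ if and only if $\alpha\ge1/\beta$.
\item[(c)] Below either threshold, for every sequence of estimators $\widetilde F$ there is one fixed model in the class, with Gaussian errors, under which $\sqrt m\|\widetilde F-F\|$ is not tight.
\end{enumerate}
\end{corollary}

So for Lipschitz curves and $\beta\ge3$, Gaussian noise changes neither the sampling condition nor the limit of \cite{DLM}. Our estimators use $\beta$, $M$, the range of $f$ and, in \eqref{est2}, the bound $\sigma$. We do not study adaptation to these quantities, nor the exact risk over $\cL(\beta,M)$ for $\beta\ge3$ when $n=m^{1/2+o(1)}$.

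\appendix
\section{Technical lemmas and proofs}\label{s:proofs}

We first study fully observed curves, then bound the distance from our estimators to $\overline F$, and finally prove the lower bounds.

Put $\gamma=\min(\beta,1)$. Under Assumption 1, the Taylor polynomials of $F$ of degree $\ell$ are bounded by $1+M$ on $[0,1]$. Hence the derivatives of $F$ up to order $\ell$ are bounded by $C$. It follows that $|F(x)-F(y)|\le C|x-y|^\gamma$, and that Assumption 1 holds for every smaller exponent with another constant.

\subsection{Results for fully observed curves}

For $1\le k\le n$ and $N=\lfloor n/k\rfloor$, let $F_k$ be the empirical distribution function of the $mN$ noiseless block means $k^{-1}\sum_{(b-1)k<j\le bk}f_i(j/n)$. Let $Q_k$ be the largest mass that it gives to an interval of length $\nu$.

\begin{lemma}\label{cont}
(a) Over all pairs $(f,H)$, $\overline F$ satisfies the CLT and $\E\|\overline F-F\|\le Cm^{-1/2}$.

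(b) Under Assumption 1 there is an event $\cE$, depending only on the curves, with $\Prob(\cE^c)\le C/m$, on which
\[
\|TF_k-\overline F\|\le C\Big(\frac kn+\nu^\beta+\sqrt{\frac{L\nu^\gamma}m}+\frac Lm\Big),\qquad Q_k\le C\Big(\frac kn+\nu^\gamma+\frac Lm\Big).
\]
\end{lemma}

\begin{proof}
(a) On the set of continuous distribution functions on $[0,1]$, the evaluation maps are totally ordered, so their subgraphs shatter no two points. They thus form a bounded, pointwise measurable VC-subgraph class. Such a class is Donsker uniformly in the underlying law, and the expected supremum of its empirical process is uniformly bounded \cite[Theorems 2.6.7, 2.8.3, 2.14.1]{VW}.

(b) Let $U=\overline F-F$. An increment of $f_i^{-1}$ lies in $[0,1]$, so its variance is at most its mean. Apply Bernstein's inequality at level $m^{-3}$ to the increments between all pairs of points $F^{-1}(a/m)$, $0\le a\le m$, and use monotonicity between these points. With probability at least $1-C/m$,
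\begin{equation}\label{mod}
|U(x)-U(y)|\le C\Big(\sqrt{L|F(x)-F(y)|/m}+L/m\Big)\quad\text{for all }x,y .
\end{equation}
Call this event $\cE$. We have $\int|w_y(x)||x-y|^pdx\le C\nu^p$ for $0\le p\le\beta$. Since $w_y$ reproduces polynomials, $\|TF-F\|\le C\nu^\beta$ and, on $\cE$, $\|TU-U\|\le C(\sqrt{L\nu^\gamma/m}+L/m)$.

Now let $d=k/n$. The $b$-th block mean of $f_i$ lies in $(f_i((b-1)d),f_i(bd)]$. So the number $a$ of its block means not exceeding $y$ satisfies $|ad-f_i^{-1}(y)|\le d$. Also $0\le a/N-ad\le1-Nd\le d$. Hence $\|F_k-\overline F\|\le2d$. This gives the first bound and, with \eqref{mod}, the second.
\end{proof}

\subsection{Proofs of the upper bounds}

Our estimators take values in $[0,1]$, so $\cE^c$ contributes at most $C/m$ to the risk. Taking the real part and truncating cannot increase the error. We therefore omit these operations, condition on the curves, and work on $\cE$.

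\begin{lemma}\label{loc}
Let $J$ be a smooth function supported in $[-1,1]$. For $\zeta,s\in\mathbb C$, let
\[
g(\zeta,s)=\int J(u)\frac{1-e^{\I u\zeta+su^2/2}}{\I u}\,du .
\]
For real $x$ and complex $a,s$, each of $|\partial_\zeta g(x+a,s)|$, $|\partial_sg(x+a,s)|$ and $|g(x+a,s)-g(x,0)|$ is at most $C_Je^{2|a|+2|s|}(1+|x|)^{-2}$.
\end{lemma}

\begin{proof}
Both derivatives have the form $\int J_1(u)e^{\I ua+su^2/2}e^{\I ux}du$, with $J_1$ smooth and supported in $[-1,1]$. A direct bound for $|x|\le1$, and two integrations by parts for $|x|>1$, give $C_J(1+|a|+|s|)^2e^{|a|+|s|}(1+|x|)^{-2}$. For the third quantity, integrate along the segment from $(x,0)$ to $(x+a,s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(i)]
We may take $m$ large. Then $\lambda\ge1$ and
\begin{equation}\label{tune}
\max\Big(\frac1n,\frac Lm\Big)\le\nu\le m^{-1/6},\qquad \frac k{n\nu}\le\lambda,\qquad \frac1{k\nu^2}\le2\lambda .
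\end{equation}
The choice of $D$ gives
\begin{equation}\label{Dchoice}
R^{-D}\le\nu^{\beta-1+\eta},\qquad \rho^{-D}\le C\nu^{-1+3\eta}.
\end{equation}
In Steps 1 to 3, constants do not depend on $\delta$.

Write $\theta_{ij}=f_i(j/n)$ and
\[
x_{ij}=\frac{\theta_{ij}-y}\nu,\qquad a_{ij}=\frac{A_z\theta_i(j)-\theta_{ij}}\nu,\qquad W_{ij}=\frac{A_z\varepsilon_i(j)}\nu .
\]
Put $s=\tau^2V(z)/\nu^2$ and $\hat s=\hat\tau^2V(z)/\nu^2$. For an integer $0\le p\le\ell$, write $x^pK(x)=\int J(u)e^{\I ux}du$ and take $g$ from Lemma~\ref{loc}. Let $\Phi$, $\widetilde\Phi$ and $\widehat\Phi$ be the averages over $1\le i\le m$, $1\le j\le n$ of, respectively,
\[
g(x_{ij}+a_{ij},0),\qquad g(x_{ij}+a_{ij}+W_{ij},s),\qquad g(x_{ij}+a_{ij}+W_{ij},\hat s).
\]
These are entire functions of $z$, depending on $y$. Let $\Pi$ evaluate at $z=1$ the Taylor polynomial of degree $D$ at $0$. The substitution $u=\nu\omega$ in \eqref{S} shows that $\widehat F(y)-TF_1(y)$ is the sum over $p$ of $\Pi\widehat\Phi-\Phi(1)$, weighted by the bounded coefficients of $P_y$. So it suffices to bound this difference for each $p$.

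Summing over intervals of length $\nu$, Lemma~\ref{cont} and \eqref{tune} give
\begin{equation}\label{occ}
\frac1{mn}\sum_{i,j}(1+|x_{ij}|)^{-2}\le CQ_1\le C\nu\quad\text{for all }y.
\end{equation}

\emph{Step 1: extrapolation error.} Assumption 2 gives $|\theta_i^{[l]}(j)-\theta_i^{[l-1]}(j)|\le M2^{1-l}k/n$. Since $R<2$, for $|z|\le R$ we get
\[
|a_{ij}|\le\frac{Mk}{n\nu}\sum_{l\ge1}|z^l-1|\,2^{1-l}\le C\lambda .
\]
By Lemma~\ref{loc} and \eqref{occ}, $|\Phi(z)-\Phi(1)|\le Ce^{C\lambda}\nu$ on this disc. Cauchy's estimates yield
\begin{equation}\label{bias}
\|\Pi\Phi-\Phi(1)\|\le Ce^{C\lambda}\nu R^{-D}.
\end{equation}

\emph{Step 2: noise.} Fix $|z|=\rho$, and let $q=1/\eta>2$. The variables $\varepsilon_i^{[0]}(j)$ and $\varepsilon_i^{[l]}(j)-\varepsilon_i^{[l-1]}(j)$, $l\ge1$, are independent Gaussians with variances $\tau^2/k$ and $\tau^22^{l-1}/k$. Hence $\E e^{\I uW_{ij}}=e^{-su^2/2}$, and every summand of $Z=\widetilde\Phi-\Phi$ is centered.

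Since $2\rho^2<1$, we have $V(\rho)\le C/k$. By \eqref{tune}, $|s|$, $|\hat s|$ and $\E|W_{ij}|^2$ are at most $C\lambda$. The real and imaginary parts of $W_{ij}$ are Gaussian, so $\E e^{2q|W_{ij}|}\le Ce^{C\lambda}$. By Lemma~\ref{loc}, the $(i,j)$ summand of $mnZ(y)$ has $L^q$ norm at most $Ce^{C\lambda}(1+|x_{ij}|)^{-2}$.

Group the summands by curve and by block, merging the last two blocks if they overlap. The groups are independent and have at most $2k$ terms each. For independent centered variables, the Marcinkiewicz--Zygmund and Minkowski inequalities give $\|\sum X_b\|_{L^q}^2\le C_q\sum\|X_b\|_{L^q}^2$. With \eqref{occ}, it follows that
\[
\|Z(y)\|_{L^q}^2\le Ce^{C\lambda}\frac k{mn}\,\nu\le Ce^{C\lambda}\frac{\nu^2}m .
\]
The same argument, with $\partial_\zeta g$ in place of $g$, gives this bound for $\nu\,\partial_yZ(y)$. Now $\|Z\|^q\le\int_0^1|Z|^q+q\int_0^1|Z|^{q-1}|\partial_yZ|$, so H\"older's inequality gives
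\begin{equation}\label{noise}
\E\|\widetilde\Phi-\Phi\|\le Ce^{C\lambda}\nu^{1-\eta}m^{-1/2}.
\end{equation}

\emph{Step 3: unknown variance.} Still for $|z|=\rho$, the bound on $\partial_sg$ gives
\[
|\widehat\Phi-\widetilde\Phi|\le Ce^{C\lambda}|\hat\tau^2-\tau^2|\,B(y),\qquad B(y)=\frac1{mn}\sum_{i,j}e^{2|W_{ij}|}(1+|x_{ij}|)^{-2}.
\]
By \eqref{occ}, $\|B(y)\|_{L^q}\le Ce^{C\lambda}\nu$. Moving $y$ by at most $\nu$ changes $B$ by a factor of at most $4$. A maximum over a grid of mesh $\nu$ therefore gives $\E\|B\|\le Ce^{C\lambda}\nu^{1-\eta}$. Since $Y_{i0}=\varepsilon_{i0}$, the variable $\hat\tau$ is independent of $B$, and $\E|\hat\tau^2-\tau^2|\le Cm^{-1/2}$. Thus \eqref{noise} also holds for $\widehat\Phi-\Phi$.

\emph{Step 4: conclusion.} By Cauchy's formula, $|\Pi(\widehat\Phi-\Phi)|$ is at most $C\rho^{-D}$ times the mean of $|\widehat\Phi-\Phi|$ on $|z|=\rho$. Choose $\delta$ so small that every factor $e^{C\lambda}=m^{C\delta}$ above is at most $m^{\eta/6}\le\nu^{-\eta}$. Then \eqref{Dchoice}, \eqref{bias} and \eqref{noise} give
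\[
\E\|\widehat F-TF_1\|\le C(\nu^\beta+\nu^\eta m^{-1/2}).
\]
Add the bound of Lemma~\ref{cont} on $\|TF_1-\overline F\|$. The result follows from $\nu\le m^{-1/6}$, $\nu^\beta\le Cr_1+m^{-2/3}$ and $1/n\le Cr_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(i)]
The case $\nu>1$ is trivial. Otherwise \eqref{r2} gives $k\le n$, $k/n\le2r_2$ and $\nu\ge4\sigma\max\{k^{-1},(kL)^{-1/2}\}$. For $|\omega|\le1/\nu$ and $u=\omega/k$, we thus have
\[
\sigma^2u^2\le1/16,\qquad k\sigma^2u^2\le L(\nu\omega)^2/16 .
\]
Let $\psi$ be the characteristic function of the errors. Below, $\psi$ and $\hat\psi$ are evaluated at $u$. Both lie in the disc which defines $\hat\psi$. In particular $|\hat\psi|\ge e^{-\sigma^2u^2}$ and $|\hat\psi|^{-k}\le m^{1/16}$.

Let $\chi$ be the characteristic function of $F_k$, and $\chi_Y$ the empirical characteristic function of the $\overline Y_{ib}$. Then
\[
\hat\chi-\chi=\hat\psi^{-k}(\chi_Y-\psi^k\chi)+\chi\cdot\big((\psi/\hat\psi)^k-1\big).
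\]
For the first term, independence of the blocks gives
\[
\E|\chi_Y-\psi^k\chi|^2=\frac{1-|\psi|^{2k}}{mN}\le\frac{k\sigma^2u^2}{mN}\le C(\nu\omega)^2\frac{Lr_2}m .
\]
For the second, projection is a contraction, so
\[
\E|\hat\psi-\psi|^2\le m^{-1}\E|e^{\I u\varepsilon_{10}}-1-\I u\varepsilon_{10}|^2\le\sigma^4u^4/(4m).
\]
Hence $X=k|\psi/\hat\psi-1|$ satisfies $\E X^2\le CL^2(\nu\omega)^4/m$. The quantity $|(\psi/\hat\psi)^k-1|$ is at most $e^X-1\le2X$ if $X\le1$, and at most $2m^{1/16}X^2$ otherwise. Its mean is therefore at most $CL(\nu\omega)^2m^{-1/2}$. Moreover,
\[
\nu\int_{\mathbb R}|\chi(\omega)|^2e^{-\nu^2\omega^2/2}d\omega=\sqrt{2\pi}\iint e^{-(x-x')^2/(2\nu^2)}dF_k(x)\,dF_k(x')\le CQ_k,
\]
so that $\nu\int_{-1/\nu}^{1/\nu}|\chi|\le CQ_k^{1/2}$. Since $|v_y|\le C$, we obtain
\[
\E\|\widehat F-TF_k\|\le C\int_{-1/\nu}^{1/\nu}\frac{\E|\hat\chi-\chi|}{|\omega|}\,d\omega\le Cm^{-7/16}\sqrt{Lr_2}+CLm^{-1/2}Q_k^{1/2}.
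\]
Put $t=\gamma/(2\beta)\in(0,1/2]$. Lemma~\ref{cont} now gives
\[
\E\|\widehat F-\overline F\|\le C\big(r_2+m^{-7/16}\sqrt{Lr_2}+Lm^{-1/2}r_2^{t}+L^{3/2}/m\big).
\]
By Young's inequality, the two middle terms are at most $r_2+Lm^{-7/8}$ and $r_2+(Lm^{-1/2})^{1/(1-t)}$. This proves the claim.
\end{proof}

\subsection{Construction of indistinguishable models}

The next lemma is a form of the moment matching argument of \cite{LNS,CL}.

\begin{lemma}\label{mm}
Let $D\ge1$ be an integer and $0<\nu\le w/(8D)$. Let $g:[-w,w]\to[0,1]$ be continuous and take both values $0$ and $1$ on $[-\nu,\nu]$. There are probability measures $\mu_\pm$ on $[-w,w]$, with equal moments up to order $D$, such that $\int g\,d(\mu_+-\mu_-)\ge1/2$. Moreover, for every entire function $u$ and $0<s\le1$,
\[
\Big|\int u\,d(\mu_+-\mu_-)\Big|\le\frac{4e^{-sD}}s\sup_{|\mathrm{Im}\,\zeta|\le2ws}|u(\zeta)| .
\]
\end{lemma}

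\begin{proof}
Suppose that a polynomial $P$ of degree at most $D$ is uniformly within $1/4$ of $g$. Bernstein's inequality $|P'(x)|\le D\max_{[-w,w]}|P|/\sqrt{w^2-x^2}$ bounds its oscillation on $[-\nu,\nu]$ by $3\nu D/w<1/2$, a contradiction. By the Hahn--Banach theorem, some signed measure of norm one annihilates these polynomials and gives $g$ an integral of at least $1/4$. Take twice its positive and negative parts.

A function analytic and bounded by $B$ in the Bernstein ellipse of $[-w,w]$ with parameter $e^s$ is within $2Be^{-sD}/(e^s-1)$ of a polynomial of degree at most $D$ on $[-w,w]$ \cite[Theorem 8.2]{T}. This ellipse has half-height $w\sinh s\le2ws$, which gives the last claim.
\end{proof}

\begin{lemma}\label{pair}
Let $r$ be either $r_1$, in the setting of Theorem~\ref{t1}, or one of the three terms of $r_2$, in the setting of Theorem~\ref{t2}. For the last two terms assume $n\ge L^{\beta+1}$. If $m\ge C$ and $r\ge1/m$, the class contains two models, with $f=\id$ and the same error law, such that
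\[
F_+(1/2)-F_-(1/2)\ge cr
\]
and the two laws of $(Y_{10},\dots,Y_{1n})$ are within $m^{-2}$ in total variation. Except for the middle term of $r_2$, the errors can be taken Gaussian, with variance $\tau^2$ in $\cL$ and $\sigma^2/2$ in $\cG$. Here $\tau\in(0,M]$ is any fixed value, on which the constants for $\cL$ may depend.
\end{lemma}

\begin{proof}
\emph{The rate $r_1$.} Fix a smooth $b:\mathbb R\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Put
\[
a=\frac1{8\sup|b'|}\le\frac1{16},\quad d=\frac12\Big(\frac{\tau^2L}n\Big)^{1/3},\quad w=ad,\quad D=\lceil4L\rceil,\quad \nu=\frac w{8D}.
\]
Then $\nu^\beta\asymp r_1$, and $1/n\le d\le1/2$ for large $m$. For $|\xi|\le w$ define
\[
X(y)=y+a\nu\,b\Big(\frac{y-1/2}\nu\Big),\qquad f_\xi(t)=X^{-1}(t)+\xi\,b\Big(\frac{t-1/2}d\Big).
\]
The map $f_\xi$ is a homeomorphism of $[0,1]$ with slope in $[1/2,2]$. Its derivative of order $p\ge1$ is $O(\nu^{1-p})$. After rescaling both axes by $\nu$, the inverse function theorem gives the same bounds for $f_\xi^{-1}$. The seminorm of $f_\xi^{-1}$ in Assumption 1 is therefore at most $C\nu^{1-\beta}$. Since $|X(1/2-\xi)-1/2|\le d/2$, we also have
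\[
f_\xi^{-1}(1/2)=X(1/2-\xi)=1/2-\xi+a\nu\,b(-\xi/\nu).
\]

Take $\mu_\pm$ from Lemma~\ref{mm} with $g(\xi)=b(-\xi/\nu)$. With probability $c_0\nu^{\beta-1}$, let $H=f_\xi^{-1}$ with $\xi\sim\mu_\pm$; otherwise let $H=\id$. For small $c_0$ both models lie in $\cL$. The first moments of $\mu_\pm$ agree, so $F_+(1/2)-F_-(1/2)\ge c_0a\nu^\beta/2$.

Given the curve $f_\xi$, the observations are Gaussian. Their mean is affine in $\xi$, along a vector of squared length at most $3nd$. The probability of any event is thus an entire function $u(\xi)$. Integrating the modulus of the complexified density gives
\[
|u(\xi+\I t)|\le\exp\big(3nd\,t^2/(2\tau^2)\big)\le m\quad\text{for }|t|\le2w .
\]
Lemma~\ref{mm} with $s=1$ bounds the total variation distance by $4me^{-D}\le m^{-2}$.

\medskip
\emph{A family of models for $r_2$.} Fix a smooth distribution function $\Lambda$ which increases strictly from $0$ to $1$ on $[-1,1]$. For $|\xi|\le1/8$, $\nu\le1/8$, $0<t_0\le1/2$ and $0<d\le\nu^\beta/4$, let
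\[
X_\xi(y)=t_0\Lambda(8y-1)+d\,\Lambda\Big(\frac{y-1/2-\xi}\nu\Big)+(1-t_0-d)\Lambda(8y-7).
\]
The three terms vary within $[0,1/4]$, $[1/4,3/4]$ and $[3/4,1]$ respectively. The seminorm of $X_\xi$ in Assumption 1 is at most $C$. With a small constant probability let $H=(1-\epsilon)X_\xi+\epsilon\,\id$, where $0<\epsilon\le1/2$; otherwise let $H=\id$. Then $H$ is a homeomorphism, and Assumption 1 holds whatever the law of $\xi$.

\medskip
\emph{The term $1/n$.} Take $t_0=\epsilon=1/(4n)$, $\nu=1/8$, $d=\nu^\beta/(4n)$ and $\xi=\mp1/8$. The two warps differ only on $[1/4,3/4]$, where their values lie in $(0,1/n)$. Their inverses agree on the grid, so the data have the same law, for any error law. The targets differ at $1/2$ by at least $c/n$.

\medskip
\emph{The other two terms.} Put $\nu=c_0r^{1/\beta}$ and $k=\lfloor n\nu^\beta/4\rfloor$, with $c_0$ a small constant. If $k=0$, then $r\le C/n$ and the preceding pair suffices. Otherwise take
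\[
d=k/n\ge\nu^\beta/8,\quad t_0=\frac1{2n},\quad w=\frac18,\quad D=\Big\lfloor\frac1{64\nu}\Big\rfloor,\quad s=128(4+1/\beta)L\nu .
\]
The condition $n\ge L^{\beta+1}$ implies $r^{1/\beta}\le C/L$. For small $c_0$ we thus have $s\le1$, $D\ge1/(128\nu)$ and $sD\ge(4+1/\beta)L$. Draw $\xi$ from the measures $\mu_\pm$ of Lemma~\ref{mm} for $g(\xi)=\Lambda(-\xi/\nu)$. The targets then differ at $1/2$ by at least a constant times $d$, hence by at least $cr$.

First let $\epsilon=0$. The function $X_\xi$ is flat only at the levels $t_0$ and $t_0+d$, which are not grid points. So $X_\xi(y)=j/n$ has a unique solution $\theta_j(\xi)\in[0,1]$, and
\[
\theta_j(\xi)=\theta_j(0)+\xi\,\mathbf 1_{1\le j\le k}.
\]
We use an entire error density $\varphi$ with $\int|\varphi(x+\I t)|\,dx\le e^{\Psi(|t|)}$, chosen as follows.
\begin{itemize}
\item For $r=(\sigma^2/(nL))^{\beta/(\beta+2)}$, take $\mathcal N(0,\sigma^2/2)$. Then $\Psi(t)=t^2/\sigma^2$, and $k\Psi(s)\le Cn\nu^{\beta+2}L^2/\sigma^2=Cc_0^{\beta+2}L$.
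\item For $r=(\sigma/n)^{\beta/(\beta+1)}$, take the density $K$, rescaled to have fourth moment $\sigma^4$. Plancherel's identity gives $\int|K_0(x+\I t)|^2dx\le e^{|t|}$. So we may take $\Psi(t)=Ct/\sigma$, and $k\Psi(s)\le Cn\nu^{\beta+1}L/\sigma=Cc_0^{\beta+1}L$.
\end{itemize}
In both cases $k\Psi(s)\le L$ for small $c_0$. The probability that $(\theta_j(\xi)+\varepsilon_{1j})_j$ falls in a given Borel set is entire in $\xi$, and is bounded by $e^{k\Psi(s)}\le m$ for $|\mathrm{Im}\,\xi|\le s$. Since $1/s\le Cm^{1/\beta}$, Lemma~\ref{mm} bounds the total variation distance by $Cm^{-3}$.

Finally, as $\epsilon\downarrow0$ the grid values of the inverse warps tend to $\theta_j(\xi)$. By Scheff\'e's lemma and dominated convergence, the laws of the data converge in total variation. A small enough $\epsilon>0$ therefore gives the bound $m^{-2}$.
\end{proof}

\subsection{End of the proofs}

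\begin{proof}[Proof of (ii) in Theorems~\ref{t1} and \ref{t2}]
The upper bounds follow from (i) and Lemma~\ref{cont}(a).

For the lower bound $cm^{-1/2}$, take $f=\id$. Let $H(y)=(2y+y^2)/3$ with probability $1/2\pm1/(8\sqrt m)$, and $H=\id$ otherwise. The two targets differ at $1/2$ by $1/(48\sqrt m)$. By Pinsker's inequality, the laws of the samples are within $1/2$ in total variation. Le Cam's two-point bound gives the claim, which suffices when $m$ is bounded.

For large $m$, apply the same bound to the pair of Lemma~\ref{pair}, for each term $r\ge m^{-1/2}$. The laws of the full samples are within $1/m$, so the risk is at least $cr$.
\end{proof}

\begin{proof}[Proof of (iii) in Theorems~\ref{t1} and \ref{t2}]
Sufficiency follows from (i) and Lemma~\ref{cont}(a).

If the condition fails, then along a subsequence some term $r$ of Lemma~\ref{pair} is at least a fixed multiple of $m^{-1/2}$. In Theorem~\ref{t2} we take $r=1/n$ unless $n/\sqrt m\to\infty$, so the side condition of the lemma is met. We obtain pairs with $\sqrt m(F_+-F_-)(1/2)\ge2a$ for a fixed $a>0$.

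Suppose that $\widetilde F$ satisfies the CLT, and let $E$ be the event that $\widetilde F(1/2)$ exceeds the midpoint of the two targets. Along a further subsequence, the variances of $G(1/2)$ under the two models converge. Then $\sqrt m(\widetilde F-F_\pm)(1/2)$ has a centered, possibly degenerate, normal limit under $\Prob_\pm$. It follows that
\[
\liminf\Prob_+(E)>1/2>\limsup\Prob_-(E),
\]
which contradicts $|\Prob_+(E)-\Prob_-(E)|\le1/m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Substituting $n$ in $r_1$ and $r_2$ gives (b), and (a) for $\beta<3$. At the thresholds, it is the logarithm which makes $\sqrt m\,r_1$ or $\sqrt m\,r_2$ tend to zero. For $\beta\ge3$, choose $\beta'\in[1,3)$ with $(3-\beta')/(2\beta')\le\alpha$, and use $\cL(\beta,M)\subset\cL(\beta',M')$ for some $M'$.

For (c), let $r$ be $r_1$ or the last term of $r_2$, so that $\sqrt m\,r\to\infty$. Choose $m_l\uparrow\infty$ so fast that the separation $\Delta_l$ given by Lemma~\ref{pair} at $m=m_l$ satisfies $2^{-l}\sqrt{m_l}\,\Delta_l\to\infty$. Let $\mathcal H_{l,\pm}$ be the corresponding laws of $H$. For $e\in\{+,-\}^{\mathbb N}$, give $H$ the law $\sum_{l\ge1}2^{-l}\mathcal H_{l,e_l}$, keeping $f=\id$ and the fixed Gaussian errors. This model belongs to the class; call its target $F_e$.

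Changing $e_l$ moves $F_e(1/2)$ by $2^{-l}\Delta_l$. It moves the law of the sample of size $m_l$ by at most $1/m_l$ in total variation. Hence, for independent fair signs $e_l$, the mean of
\[
p_l(e)=\Prob_e\big(\|\widetilde F_{m_l}-F_e\|\ge2^{-l-1}\Delta_l\big)
\]
is at least $(1-1/m_l)/2$. By the reverse Fatou lemma, some $e$ satisfies $\limsup_lp_l(e)\ge1/2$. Under this model tightness fails.
\end{proof}

\end{document}
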